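# ON EXCLUDING FALSE LIMITS OF BARRIER METHODS BY REWEIGHTING THE CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

**Abstract:** A barrier method may converge to a point where the Hessian of the Lagrangian has negative curvature on the critical cone, although each iterate is a local minimizer of its subproblem. In the classical example, this false limit disappears once the barrier terms are weighted differently. We ask whether suitable weights always exist. We consider KKT points with linearly independent active gradients and a noncritical multiplier, and denote by $q$ the number of active inequalities with zero multiplier. For the logarithmic barrier, the answer is positive if $q\le4$ and negative if $q\ge5$. In fact, for an open set of homogeneous quadratic programs in five variables, local minimizers of the subproblems approach a false limit however the weights are chosen. For the inverse barrier with exponent $\alpha$, the answer is positive if $q\le4$ or $\alpha\ge2+(1+\ln(q-2))^2$, but no fixed exponent works for all $q$. In the positive cases, a barrier method with a dense sequence of weights can converge to such a KKT point only if it is a strict local minimizer.

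**Keywords:** nonlinear optimization, second-order optimality conditions, barrier methods, copositive matrices, matrix scaling

**Mathematics Subject Classification:** *15B48, 90C20, 90C30, 90C46, 90C51*

---

## 1 Introduction

The subproblems of a barrier method are essentially unconstrained, so their second-order conditions can be tested by computing an eigenvalue. The strong second-order necessary condition of the original problem asks for nonnegative curvature on the whole critical cone, and testing it is intractable in general [12]. Gould and Toint [6] showed that it can fail at a limit of strict local minimizers of barrier subproblems. We call such a point a *false limit*. Their example was adapted to an augmented Lagrangian method in [1].

These examples led Fischer, Haeser and Silveira [5] to leave the inequality constraints unpenalized. They obtain the strong condition under the extended Mangasarian-Fromovitz constraint qualification and a constant rank assumption that involves the objective function. Their subproblems still require a curvature test on a cone. The sequential optimality conditions of [5] were developed further in [10], where the conclusions concern perturbed critical subspaces along a sequence. For linear constraints, one may also search all feasible directions for negative curvature, at a cost exponential in the number of constraints [13].

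In this paper we return to the example behind [5]. It gives all logarithmic terms the same weight. If the first constraint receives half of the total weight, for instance because it is listed several times, the false limit disappears. This suggests a question which, to our knowledge, has not been studied:

*If a point attracts the barrier method for every choice of weights, must it satisfy the strong second-order condition?*

We study it at KKT points with linearly independent active gradients and a noncritical multiplier. The answer depends on the number $q$ of active inequalities whose multiplier is zero.

Section 2 collects the definitions and relates the question to the theorem of Marshall and Olkin [11] on the scaling of strictly copositive matrices.

In Section 3 we treat quadratic forms on the nonnegative orthant whose only KKT point is the origin. For the logarithmic barrier, we prove that a second-order converse of the Marshall-Olkin theorem holds up to order four and fails from order five on. For inverse barriers, it holds up to order four for every exponent, and in order $n$ for an exponent of size about $(\ln n)^2$. For each fixed exponent, it fails in all sufficiently large orders.

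Section 4 carries these results over to nonlinear programs, with $q$ in the role of the order. The method considered there only needs approximate second-order points of its barrier functions, and no rank assumption involves the objective. We make no claim about its complexity.

Throughout, $\|\cdot\|$ is the Euclidean norm, $e$ is the vector of ones, and $e_j$ is the $j$-th unit vector. Inequalities between vectors are componentwise, and $\operatorname{supp}x:=\{j\mid x_j\ne0\}$. We write $\Delta:=\{w\ge0\mid e^\top w=1\}$ for the unit simplex of the appropriate dimension.

## 2 On Second-Order Conditions and Weighted Barriers

We deal with the problem

$$\text{Minimize } f(x)\quad\text{subject to}\quad h(x)=0,\quad g(x)\le0,\tag{NLP}$$

where $f:\mathbb R^n\to\mathbb R$, $h:\mathbb R^n\to\mathbb R^m$ and $g:\mathbb R^n\to\mathbb R^p$ are of class $C^2$. Its Lagrangian is $L(x,\lambda,\mu):=f(x)+\lambda^\top h(x)+\mu^\top g(x)$. Given a KKT point $\bar x$ with multiplier $(\lambda,\mu)$, we put

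$$\bar H:=\nabla^2_{xx}L(\bar x,\lambda,\mu),\qquad A(\bar x):=\{j\mid g_j(\bar x)=0\},\qquad D:=\{j\in A(\bar x)\mid\mu_j=0\},\qquad q:=|D|.$$

Further, let $\xi(d):=(-\nabla g_j(\bar x)^\top d)_{j\in D}$ and

$$V:=\{d\mid\nabla h(\bar x)^\top d=0,\ \nabla g_j(\bar x)^\top d=0\text{ whenever }\mu_j>0\}.$$

The critical cone is $C:=\{d\in V\mid\xi(d)\ge0\}$, and its lineality space is $S:=\{d\in V\mid\xi(d)=0\}$. The strong second-order necessary condition reads

$$d^\top\bar Hd\ge0\quad\text{for all }d\in C.\tag{2.1}$$

**Assumption 2.1.** The gradients $\nabla h_i(\bar x)$, $i=1,\dots,m$, and $\nabla g_j(\bar x)$, $j\in A(\bar x)$, are linearly independent. Moreover, $v=0$ is the only $v\in C$ such that $v^\top\bar Hv=0$ and $d^\top\bar Hv\ge0$ for all $d\in C$.

The second requirement says that the multiplier is noncritical in the sense of Izmailov and Solodov [8]. It does not prescribe the sign of the curvature. If it holds together with (2.1), then the inequality in (2.1) is strict for $d\neq0$, because a zero of the quadratic form would minimize it over $C$. Hence, under Assumption 2.1, condition (2.1) holds exactly when $\bar x$ is a strict local minimizer.

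We fix an exponent $\alpha\ge0$ and use the classical barriers [4, 6]

$$b(s):=-\ln s\quad\text{if }\alpha=0,\qquad b(s):=s^{-\alpha}/\alpha\quad\text{if }\alpha>0.$$

The $j$-th inequality is represented by $w_jb(-g_j(x))$ with a weight $w_j>0$. Integer weights amount to repeating constraints. For $\alpha>0$, a change of weights is the same as a rescaling of the functions $g_j$.

The basic case is the problem

$$\text{Minimize }\tfrac12x^\top Hx\quad\text{subject to}\quad x\ge0,\tag{QP}$$

with a symmetric matrix $H$ of order $n$ and the barrier functions

$$F_{H,w}(x):=\tfrac12x^\top Hx+\sum_{j=1}^nw_jb(x_j),\qquad x>0.$$

At $\bar x=0$ we have $q=n$, and (2.1) says that $H$ is *copositive*, that is, $x^\top Hx\ge0$ for all $x\ge0$. The matrix is *strictly copositive* if this inequality is strict for $x\ne0$. Assumption 2.1 says that the system $x\ge0$, $Hx\ge0$, $x^\top Hx=0$ has only the trivial solution, so that the origin is the only KKT point. Such a matrix is called an *$R_0$-matrix* [3]. Every matrix whose principal minors are all nonzero is an $R_0$-matrix.

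**Definition 2.2.** The matrix $H$ *admits* the weight $w>0$ if $F_{H,w}$ has a second-order stationary point, that is, if there is $x>0$ with

$$x_j^{1+\alpha}(Hx)_j=w_j\ \text{ for all }j,\qquad H+(1+\alpha)\operatorname{diag}\big(w_jx_j^{-2-\alpha}\big)\succeq0.\tag{2.2}$$

By homogeneity, positive multiples of an admitted weight are admitted. For $\alpha=0$, the equations in (2.2) state that $\operatorname{diag}(x)H\operatorname{diag}(x)$ has the row sums $w_j$. The scaling theorem of Marshall and Olkin can be put in the following variational form.

**Proposition 2.3** ([11])**.** *Let $\alpha=0$ and let $H$ be strictly copositive. Then $F_{H,w}$ has a minimizer for every $w>0$. In particular, $H$ admits every weight.*

The reason is that the level sets of $F_{H,w}$ are compact, which is also true for $\alpha>0$. For (QP), our question asks for the converse. Scalings of more general symmetric matrices are studied in [9], but the equations alone cannot give a converse. For example, if $H=\begin{pmatrix}-1&2\\2&-1\end{pmatrix}$, they are solvable for every $w>0$, as one sees by letting $x_1/x_2$ run through $(\frac12,2)$. The next lemma extracts the second-order information.

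**Lemma 2.4.** *Let $x>0$ and $w>0$ satisfy (2.2). Then the following assertions hold:*

*a) For all $d\in\mathbb R^n$,*

$$d^\top Hd\ \ge\ (2+\alpha)\frac{(d^\top Hx)^2}{x^\top Hx}-(1+\alpha)\sum_{j=1}^n\frac{(Hx)_j}{x_j}d_j^2.\tag{2.3}$$

*b) If $H$ is an $R_0$-matrix, then $\|x\|^{2+\alpha}\le c\|w\|$, where $c$ depends only on $H$ and $\alpha$.*

*Proof.* a) The positive semidefinite matrix in (2.2) is $M=H+(1+\alpha)\operatorname{diag}((Hx)_j/x_j)$. It satisfies $Mx=(2+\alpha)Hx$, and $x^\top Hx>0$. Thus (2.3) is the Cauchy-Schwarz inequality $d^\top Md\ge(d^\top Mx)^2/x^\top Mx$.

b) The map $x\mapsto(x_j^{1+\alpha}(Hx)_j)_j$ is continuous and positively homogeneous of degree $2+\alpha$. On the closed cone $\{x\ge0\mid Hx\ge0\}$, it vanishes only at the origin. □

The example of [6], as recalled in [5], has $\alpha=0$, $n\ge4$ and $H=I-\frac3{2n(n-1)}zz^\top$ with $z=e-ne_1$. This matrix admits $w=e$ although $H_{11}<0$. However, (2.3) with $d=e_1$ yields

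$$H_{11}\ge\frac{w_1}{x_1^2}\Big(\frac{2w_1}{e^\top w}-1\Big).$$

Therefore, no weight with $w_1\ge\frac12e^\top w$ is admitted.

## 3 A Converse of the Marshall-Olkin Theorem and Its Range of Validity

Weights can only push variables away from zero. A vanishing weight does not force its variable to vanish, so one cannot simply pass to principal submatrices. Our positive result will be obtained in two steps. Weights concentrated on $s$ indices show that the principal submatrices of order $s$ are copositive, and a Schur complement then gains two more orders.

We start with a known fact on copositive matrices, see [2].

**Lemma 3.1.** *Let $A$ be symmetric and let all its proper principal submatrices be copositive. If $Ax\ge0$ for some nonzero $x\ge0$, then $A$ is copositive.*

*Proof.* Otherwise, a minimizer $u$ of $u^\top Au$ over $\{u\ge0\mid\|u\|=1\}$ has a negative value $\theta$ and no zero entry. Then $Au=\theta u$, which gives $0\le u^\top Ax=\theta u^\top x<0$. □

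The admissible values of $s$ come from an inequality for power sums. Its second case uses a variance bound familiar from information theory, whose sharp form is given in [14].

**Lemma 3.2.** *Let $t\in\mathbb R^s$ be positive and put $\sigma_a:=\sum_jt_j^a$. If $s\le2$ or $\alpha\ge2+(1+\ln s)^2$, then*

$$(1+\alpha)\,\sigma_\alpha\sigma_{\alpha+2}\le(2+\alpha)\,\sigma_{\alpha+1}^2.$$

*Proof.* The case $s=1$ is clear. For $s=2$, we may assume that $t=(1,\tau)$ with $\tau\le1$. Then

$$\sigma_\alpha\sigma_{\alpha+2}-\sigma_{\alpha+1}^2=\tau^\alpha(1-\tau)^2\le\int_\tau^1y^\alpha\,dy\le\frac1{1+\alpha}\le\frac{\sigma_{\alpha+1}^2}{1+\alpha}.$$

In the remaining case, let $\Lambda(a):=\ln\sigma_a$ for $a>0$. Then $\Lambda''(a)$ is the variance of $\ln t_j$ under the probabilities $\omega_j:=t_j^a/\sigma_a$. Equivalently, $a^2\Lambda''(a)$ is the variance of $1+\ln(1/\omega_j)$. Since $y\mapsto(1+\ln y)^2$ is concave on $[1,\infty)$, Jensen's inequality gives

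$$a^2\Lambda''(a)\le\sum_j\omega_j\big(1+\ln(1/\omega_j)\big)^2\le(1+\ln s)^2\le\alpha-2.$$

Hence, for some $a\in(\alpha,\alpha+2)$,

$$\Lambda(\alpha)-2\Lambda(\alpha+1)+\Lambda(\alpha+2)=\Lambda''(a)\le\frac{\alpha-2}{\alpha^2}\le\frac1{\alpha+2}\le\ln\frac{\alpha+2}{\alpha+1}.\qquad\square$$

**Theorem 3.3.** *Let $H$ be a symmetric $R_0$-matrix of order $n$ which is not copositive, and suppose that*

$$n\le4\qquad\text{or}\qquad\alpha\ge2+\big(1+\ln(n-2)\big)^2.\tag{3.1}$$

*Then there is a nonempty open set of positive weights that $H$ does not admit. If $\alpha=0$ and $2\le n\le4$, there are indices $i\neq j$ such that no positive weight sufficiently close to $e_i+e_j$ is admitted.*

*Proof.* Let $s:=\min\{n,2\}$ if $n\le4$, and $s:=n-2$ otherwise. Then $n\le s+2$ and Lemma 3.2 applies. Call $u\ge0$ a *test vector* if its support has exactly $s$ elements. Define $w(u)$ by $w(u)_j:=u_j^\alpha$ for $j\in\operatorname{supp}u$ and $w(u)_j:=0$ otherwise. Both assertions follow if some $w(u)$ is not a limit of admitted weights. Let us therefore suppose that every $w(u)$ is such a limit.

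Fix a test vector $u$ with support $J$, and take admitted weights converging to $w(u)$. By Lemma 2.4 b), the corresponding solutions of (2.2) have an accumulation point $x=x(u)$. It satisfies

$$x\ge0,\qquad Hx\ge0,\qquad x_j^{1+\alpha}(Hx)_j=w(u)_j\ \text{ for all }j.\tag{3.2}$$

In particular, $J\subseteq\operatorname{supp}x$, and $(Hx)_j=0$ for $j\in\operatorname{supp}x\setminus J$. For $j\in J$, put $t_j:=u_j/x_j$, so that $(Hx)_j=t_j^\alpha/x_j$. We may pass to the limit in (2.3) for every $d$ supported in $\operatorname{supp}x$. Together with Lemma 3.2, this gives

$$d^\top Hd\ge(2+\alpha)\frac{\sigma_{\alpha+1}^2}{\sigma_\alpha}-(1+\alpha)\sigma_{\alpha+2}\ge0\quad\text{if }\operatorname{supp}d\subseteq\operatorname{supp}x(u)\text{ and }d_J=u_J.\tag{3.3}$$

Taking $d=u$ and using continuity, we see that all principal submatrices of order at most $s$ are copositive.

Let $A$ be a principal submatrix of smallest order that is not copositive. Its order exceeds $s$. By (3.2) and Lemma 3.1, we have $A\ne H$. Hence $n=s+2$ and, after reordering the indices,

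$$H=\begin{pmatrix}A&a\\a^\top&c\end{pmatrix}\quad\text{with }a\in\mathbb R^{n-1},\ c\ge0.$$

Consider any test vector of the form $u=(u',0)$ and write $x(u)=(x',x_n)$. Then $x'\ne0$. By Lemma 3.1, $Ax'\ge0$ is impossible, whereas $Ax'+x_na\ge0$ holds by (3.2). Thus $x_n>0$ and $a\ne0$. Now (3.2) and (3.3) imply

$$a^\top x'+cx_n=0,\qquad u'^\top Au'+2\theta a^\top u'+c\theta^2\ge0\ \text{ for all }\theta\in\mathbb R.\tag{3.4}$$

If $c=0$, then $a^\top u'=0$ for all such $u'$. Since these vectors span $\mathbb R^{n-1}$, this contradicts $a\ne0$.

So $c>0$, and we may define $A':=A-aa^\top/c$. Minimizing over $\theta$ in (3.4) gives $u'^\top A'u'\ge0$. Therefore, all proper principal submatrices of $A'$ are copositive. Moreover, the equation in (3.4) shows that $A'x'=Ax'+x_na\ge0$. By Lemma 3.1, $A'$ is copositive. Then so is $A=A'+aa^\top/c$, a contradiction. □

Thus, under (3.1), a symmetric $R_0$-matrix is strictly copositive if and only if it admits every weight.

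To construct counterexamples, we have to control all weights at once, including those near the boundary of $\Delta$. For $w\in\Delta$ and $x\ge0$, let $\phi_w(x)$ be the weighted mean defined by

$$b(\phi_w(x))=\sum_{j:\,w_j>0}w_jb(x_j),\qquad b(0):=+\infty.$$

It is the geometric mean if $\alpha=0$ and the power mean of order $-\alpha$ otherwise. It is positively homogeneous in $x$ and at most $\max\{x_j\mid w_j>0\}$. Since $b$ is decreasing and is positive near zero, $\phi_w(x)$ is upper semicontinuous in $(w,x)$. It is continuous in $(w,x)$ wherever $x>0$. For fixed $w>0$, it is continuous in $x$ and vanishes exactly on the boundary of the orthant.

In the rest of this section, open sets, closures and boundaries of cones are taken relative to $\mathbb R^n_+\setminus\{0\}$.

**Definition 3.4.** Let $H_0$ be symmetric and $w\in\Delta$. An open cone $U$ is a *trap* for $(H_0,w)$ if there are $\gamma>0$ and a positive vector $x^0\in U$ with

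$$(x^0)^\top H_0x^0<\gamma\,\phi_w(x^0)^2\qquad\text{and}\qquad x^\top H_0x>\gamma\,\phi_w(x)^2\ \text{ for all }x\in\partial U.\tag{3.5}$$

**Lemma 3.5.** *Suppose that a trap $U_w$ for $(H_0,w)$ is given for each $w\in\Delta$. Then there are a neighborhood $\mathcal N$ of $H_0$ and a union $Y$ of finitely many of the closures $\overline{U_w}$ with the following property. If $H\in\mathcal N$ and $x^\top Hx>0$ on $Y$, then $F_{H,w}$ has a local minimizer for every $w>0$.*

*Proof.* By homogeneity, the second inequality in (3.5) only has to be checked on the compact set $\partial U\cap\Delta$. The continuity properties of $\phi$ therefore show that (3.5) persists under small changes of the matrix and of $w\in\Delta$. Since $\Delta$ is compact, there are finitely many of the given cones and a neighborhood $\mathcal N$ such that each $(H,w)\in\mathcal N\times\Delta$ has one of these cones as a trap. Let $Y$ be the union of their closures.

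Now take $H$ as in the statement and a positive weight $rw$, where $r>0$ and $w\in\Delta$. Let $U$ be one of the selected cones that is a trap for $(H,w)$. The function $\phi_w(x)^2/x^\top Hx$ is continuous on $\overline U$ and constant on rays, so it has a maximizer $y$. By (3.5), the maximum is $1/\kappa$ for some $\kappa\in(0,\gamma)$, and we have $y\in U$ and $y>0$.

Scale $y$ so that $\phi_w(y)$ minimizes $\theta\mapsto\frac12\kappa\theta^2+rb(\theta)$ over $\theta>0$. Then, for all positive $x\in U$,

$$F_{H,rw}(x)\ge\tfrac12\kappa\,\phi_w(x)^2+rb(\phi_w(x))\ge F_{H,rw}(y).\qquad\square$$

For the logarithmic barrier we shall use

$$H_0:=\begin{pmatrix}18&-15&7&7&-15\\-15&18&-15&7&6\\7&-15&18&-15&7\\7&7&-15&18&-15\\-15&6&7&-15&18\end{pmatrix}.\tag{3.6}$$

With both entries $6$ replaced by $7$, this is one of the extreme copositive matrices found by Hildebrand [7]. The quadratic form of that matrix vanishes on five rays of the orthant. Our modification makes it negative on one of them, and the other four will provide traps for all weights.

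**Theorem 3.6.** *Suppose that one of the following conditions holds:*

*a) $\alpha=0$ and $n\ge5$;*

*b) $\alpha>0$ and $n\ge2\ell$ for an integer $\ell>16(4^\alpha-1)/\alpha$.*

*Then there is a symmetric $R_0$-matrix $H$ of order $n$ which is not copositive, although $F_{H,w}$ has a local minimizer for every $w>0$. For $\alpha=0$ and $n=5$, this is true on an open set of symmetric matrices which contains $H_0+\varepsilon I$ for all sufficiently small $\varepsilon>0$, with $H_0$ from (3.6).*

*Proof.* A direct sum with an identity matrix preserves the required properties. So it is enough to consider $n=5$ and $n=2\ell$, respectively.

a) Let $Q(x):=x^\top H_0x$. One has $Q(5,3,0,0,3)=-18$, and

$$\begin{aligned}
v^2&:=(3,5,3,0,0),&H_0v^2&=(0,0,0,11,6),\\
v^3&:=(0,3,5,3,0),&H_0v^3&=(11,0,0,0,8),\\
v^4&:=(0,0,3,5,3),&H_0v^4&=(11,8,0,0,0),\\
v^5&:=(3,0,0,3,5),&H_0v^5&=(0,6,11,0,0).
\end{aligned}$$

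For each $w\in\Delta$, we construct a trap on whose closure $Q\ge0$.

Assume first that $\omega:=\sum_{j\notin J}w_j<\frac12$, where $J$ is the support of some $v^i$. Consider the points $v^i+y\ge0$ with $y_i=0$. We have $y_j\ge0$ for $j\notin J$, and the principal submatrix of $H_0$ on $J\setminus\{i\}$ has the eigenvalues $11$ and $25$. Hence

$$Q(v^i+y)=2y^\top H_0v^i+Q(y)\ge\big(12-O(\|y\|)\big)\sum_{j\notin J}y_j+11\|y_J\|^2.$$

For some $\delta>0$, this is positive whenever $0<\|y\|\le\delta$. Let $U$ consist of the positive multiples of those points with $\|y\|<\delta$. Then $Q\ge0$ on $\overline U$, and the second inequality in (3.5) holds for a small $\gamma>0$. At $x^0:=v^i+\theta\sum_{j\notin J}e_j$, we have $Q(x^0)=O(\theta)$ and $\phi_w(x^0)^2\ge\theta^{2\omega}$. Since $2\omega<1$, the first inequality holds for small $\theta>0$.

For any remaining weight, the four sums

$$w_4+w_5,\qquad w_1+w_5,\qquad w_1+w_2,\qquad w_2+w_3$$

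are all at least $\frac12$. The first and the last force $w_1=0$, and the other two then give $w=\frac12(e_2+e_5)$. To treat this weight, write each $x\ge0$ as

$$x=\beta v^3+\eta v^4+y,\qquad\beta:=x_2/3,\quad\eta:=x_5/3.$$

Then $y_2=y_5=0$, $y_1\ge0$ and $\phi_w(x)^2=x_2x_5=9\beta\eta$. Furthermore,

$$Q(x)=48\beta\eta+y_1\big(22(\beta+\eta)+14(y_3+y_4)\big)+18y_1^2+18y_3^2-30y_3y_4+18y_4^2.$$

Let $U$ be given by $\|y\|<\beta+\eta$. Because $14\sqrt2<22$, we get $Q(x)\ge48\beta\eta+3\|y\|^2\ge0$ on $\overline U$. On $\partial U$, where $\|y\|=\beta+\eta>0$, this implies

$$Q(x)\ge48\beta\eta+3(\beta+\eta)^2>54\beta\eta=6\,\phi_w(x)^2.$$

On the other hand, $Q(v^3+v^4)=48<54=6\,\phi_w(v^3+v^4)^2$. So (3.5) holds with $\gamma=6$ and $x^0=v^3+v^4+\theta e_1$ for small $\theta>0$.

Now let $H=H_0+E$, where $E$ is positive definite and small. Then $H$ is not copositive, and its quadratic form is positive on the closure of each trap. By Lemma 3.5, $F_{H,w}$ has a local minimizer for all $w>0$. Those $H$ whose principal minors are all nonzero form an open set of $R_0$-matrices. It contains $H_0+\varepsilon I$ for small $\varepsilon>0$, since each principal minor of this matrix is a nonzero polynomial in $\varepsilon$.

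b) We write the variables as $(x,z)\in\mathbb R^\ell\times\mathbb R^\ell$ and the weights as $w=(w^x,w^z)\in\Delta$. Define $Q:=KP+R$, where $K>0$ will be chosen below and

$$P:=\sum_{i<j}\big[(x_i+z_i-x_j-z_j)^2+z_iz_j\big],\qquad R:=\sum_j\Big(x_jz_j+\frac{z_j^2}{18}\Big).$$

Both forms are nonnegative on the orthant. There, the zeros of $P$ are the multiples of

$$y^j(\tau):=\big(e-(1-\tau)e_j,\ (1-\tau)e_j\big),\qquad\tau\in[0,1],\quad j=1,\dots,\ell,$$

and the zeros of $Q$ are the multiples of $u:=(e,0)$.

Let $U_j:=\{x_j<z_j\}$. On $\partial U_j$, the form $P$ vanishes only on the ray through $y^j(\frac12)$. At that point, $R=\frac14+\frac1{72}$ and $\max_ix_i=1$. By compactness and homogeneity, we can fix $K$ so large that

$$Q>\tfrac14\max_ix_i^2\quad\text{on }\partial U_j,\qquad j=1,\dots,\ell.\tag{3.7}$$

For each $w\in\Delta$, we now construct a trap whose closure does not contain $u$.

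If $w^z=0$, choose $j$ with $w^x_j\le1/\ell$. By (3.7), we have $Q>\frac14\phi_w^2$ on $\partial U_j$. At $y^j(\frac14)\in U_j$, we have $Q=\frac7{32}$ and

$$\phi_w^2\ge\Big(1+\frac{4^\alpha-1}\ell\Big)^{-2/\alpha}\ge1-\frac{2(4^\alpha-1)}{\alpha\ell}>\frac78.$$

Thus $Q<\frac14\phi_w^2$ at this point and at positive points nearby. Hence $U_j$ is a trap, and $u\notin\overline{U_j}$.

If $w^z_j>0$ for some $j$, then $\phi_w^2\le cz_j^2$ with $c:=(w^z_j)^{-2/\alpha}$. Take $x^0:=(e,e)$ and $\gamma>Q(x^0)$, noting that $\phi_w(x^0)=1$. Choose a closed conic neighborhood of $u$ which excludes $x^0$ and on which $\gamma cz_j\le x_j/2$. Let $U$ be its complement. On $\partial U$, we have $Q>0$ and $\gamma\phi_w^2\le x_jz_j/2\le Q/2$. So $U$ is a trap, and $u\notin\overline U$.

We apply Lemma 3.5 to the matrix of $Q$. Since $Q>0$ on the compact set $Y\cap\Delta$, the conclusion of the lemma holds for all nearby symmetric matrices. As $Q(u)=0$, those which are not copositive form a nonempty open set. This set contains a matrix with nonzero principal minors. □

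For almost every $w$, these local minimizers have positive definite Hessians, as in [6]. This follows from Sard's theorem, because the Jacobian of $x\mapsto(x_j^{1+\alpha}(Hx)_j)_j$ at a stationary point of $F_{H,w}$ equals $\operatorname{diag}(x_j^{1+\alpha})\nabla^2F_{H,w}(x)$.

Let $N(\alpha)$ be the largest order in which every symmetric $R_0$-matrix that admits all weights is copositive. Theorems 3.3 and 3.6 give

$$N(0)=4,\qquad 4\le N(\alpha)\le\frac{32(4^\alpha-1)}\alpha+1\ \text{ for }\alpha>0,\qquad N(\alpha)\ge\exp\big(\sqrt{\alpha-2}-1\big)\ \text{ for }\alpha\ge2.$$

We have not determined the exact growth of $N(\alpha)$.

## 4 Generating Strong Second-Order Points by Varying the Weights

We now return to (NLP) with $p\geq 1$. The following is the mixed penalty-barrier method of [4], except that its weights may change from one iteration to the next.

**Algorithm 1**

Choose $\alpha\ge0$ and a sequence $r_k\searrow0$. Set $k:=0$.

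Step 1: Choose a positive $w^k\in\Delta\subset\mathbb R^p$ and let

$$B_k(x):=f(x)+\frac1{2r_k}\|h(x)\|^2+r_k\sum_{j=1}^pw^k_j\,b(-g_j(x)).$$

Step 2: Find $x^k$ with $g(x^k)<0$, $\|\nabla B_k(x^k)\|\le r_k$ and $\nabla^2B_k(x^k)\succeq-r_kI$.

Step 3: Increase $k$ by one and return to Step 1.

To apply Section 3, we need a matrix of order $q$. Suppose that Assumption 2.1 holds and that $\bar H$ is positive definite on $S$. The map $\xi:V\to\mathbb R^q$ is onto and has kernel $S$. Hence it has a linear right inverse $Z$ whose range is $\bar H$-orthogonal to $S$. We define the *reduced Hessian* $G:=Z^\top\bar HZ$. For $d\in V$ and $t\in\mathbb R^q$, with $d^0:=d-Z\xi(d)\in S$, we have

$$d^\top\bar HZt=\xi(d)^\top Gt,\qquad d^\top\bar Hd=\xi(d)^\top G\xi(d)+(d^0)^\top\bar Hd^0.\tag{4.1}$$

Therefore, (2.1) holds if and only if $G$ is copositive. Also, $G$ is an $R_0$-matrix. Indeed, if $t\ge0$, $Gt\ge0$ and $t^\top Gt=0$, then (4.1) and Assumption 2.1 give $Zt=0$.

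The next result rests on a rescaling of the iterates. For the logarithmic barrier near a minimizer without strict complementarity, the relevant scale $\sqrt{r_k}$ is known from [15].

**Proposition 4.1.** *Let $\bar x$ be a KKT point that satisfies Assumption 2.1. Suppose that $(\bar x,w)$, with $w>0$, is an accumulation point of a sequence $\{(x^k,w^k)\}$ generated by Algorithm 1. Then $\bar H$ is positive definite on $S$ and, if $q\ge1$, the reduced Hessian $G$ admits the weight $w_D$.*

*Proof.* We pass to subsequences without changing notation, so that $(x^k,w^k)\to(\bar x,w)$. Put

$$s^k:=-g(x^k),\qquad\lambda^k:=h(x^k)/r_k,\qquad\mu^k_j:=r_kw^k_j(s^k_j)^{-1-\alpha},$$

which gives $\nabla B_k(x^k)=\nabla_xL(x^k,\lambda^k,\mu^k)$. Let $\rho_k:=r_k^{1/(2+\alpha)}$ and $\tau_k:=\max\{\|x^k-\bar x\|,\rho_k\}$. Then $r_k=o(\tau_k)$, and $\mu^k_j=O(r_k)$ for $j\notin A(\bar x)$. Expanding $\nabla_xL(\cdot,\lambda,\mu)$ at $\bar x$, we obtain from Step 2 that

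$$\bar H(x^k-\bar x)+\nabla h(x^k)(\lambda^k-\lambda)+\sum_{j\in A(\bar x)}(\mu^k_j-\mu_j)\nabla g_j(x^k)=o(\tau_k).\tag{4.2}$$

Linear independence implies $(\lambda^k,\mu^k)=(\lambda,\mu)+O(\tau_k)$. We may thus assume that

$$(x^k-\bar x)/\tau_k\to v,\qquad\mu^k_D/\tau_k\to\beta\ge0,\qquad\rho_k/\tau_k\to\kappa\in[0,1].$$

We have $h(x^k)=r_k\lambda^k=o(\tau_k)$. If $\mu_j>0$, we also have $s^k_j=O(r_k^{1/(1+\alpha)})=o(\tau_k)$. Hence $v\in V$. Moreover, $t:=\xi(v)=\lim s^k_D/\tau_k\ge0$, so that $v\in C$. From (4.2) and the definition of $\mu^k$, we get

$$d^\top\bar Hv=\beta^\top\xi(d)\ \text{ for all }d\in V,\qquad t_j^{1+\alpha}\beta_j=\kappa^{2+\alpha}w_j\ \text{ for all }j\in D.\tag{4.3}$$

If $\kappa=0$, then $\|v\|=1$, $v^\top\bar Hv=\beta^\top t=0$ and $d^\top\bar Hv\ge0$ for all $d\in C$. This contradicts Assumption 2.1. So $\kappa>0$, and we may use $\rho_k$ in place of $\tau_k$. Then (4.3) holds with $\kappa=1$, and $t>0$.

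Let $d\in V$. By linear independence, there are $d^k\to d$ with $\nabla h(x^k)^\top d^k=0$ and $\nabla g_j(x^k)^\top d^k=0$ whenever $\mu_j>0$. For these directions,

$$(d^k)^\top\nabla^2B_k(x^k)d^k=(d^k)^\top\nabla^2_{xx}L(x^k,\lambda^k,\mu^k)d^k+(1+\alpha)\sum_{j:\,\mu_j=0}\frac{r_kw^k_j}{(s^k_j)^{2+\alpha}}\big(\nabla g_j(x^k)^\top d^k\big)^2.$$

The terms with $j\notin A(\bar x)$ tend to zero. Thus Step 2 yields

$$d^\top\bar Hd+(1+\alpha)\sum_{j\in D}w_jt_j^{-2-\alpha}\xi_j(d)^2\ge0\quad\text{for all }d\in V.\tag{4.4}$$

In particular, $\bar H$ is positive semidefinite on $S$. If $d^0\in S$ and $(d^0)^\top\bar Hd^0=0$, then $d^0$ lies in the kernel of the semidefinite form (4.4). This means that $d^\top\bar Hd^0=0$ for all $d\in V$, and Assumption 2.1 gives $d^0=0$. Hence $\bar H$ is positive definite on $S$.

Finally, (4.1) and (4.3) show that $Gt=\beta$. Together with (4.4), restricted to the range of $Z$, this is (2.2) for $G$, $w_D$ and the point $t$. □

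**Theorem 4.2.** *The following assertions hold for Algorithm 1.*

*a) Let $\bar x$ be a KKT point that satisfies Assumption 2.1, and suppose that $q\le4$ or $\alpha\ge2+(1+\ln(q-2))^2$. If (2.1) fails at $\bar x$, then there is a nonempty relatively open set $W\subseteq\Delta$ of positive weights such that, for every generated sequence, no point of $\{\bar x\}\times W$ is an accumulation point of $\{(x^k,w^k)\}$. Consequently, if $\{w^k\}$ is dense in $\Delta$ and $x^k\to\bar x$, then (2.1) holds and $\bar x$ is a strict local minimizer.*

*b) Let $\alpha$ and $n$ be as in Theorem 3.6, for instance $\alpha=0$ and $n=5$. Then there is a problem (QP) whose only KKT point is the origin, where Assumption 2.1 holds with $q=n$ and (2.1) fails, with the following property. However the weights $w^k$ are chosen, every $B_k$ has a local minimizer, and every sequence of such minimizers converges to the origin.*

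*Proof.* a) If $\bar H$ is not positive definite on $S$, Proposition 4.1 allows us to take all positive weights in $\Delta$ as $W$. Otherwise, the failure of (2.1) implies that $q\ge1$ and that the $R_0$-matrix $G$ is not copositive. By Theorem 3.3 and homogeneity, there is a nonempty open cone of positive weights that $G$ does not admit. Let $W$ consist of all positive $w\in\Delta$ for which $w_D$ belongs to this cone. The first claim then follows from Proposition 4.1.

A dense sequence of weights accumulates at every point of $W$. So $x^k\to\bar x$ forces (2.1), and Assumption 2.1 then makes $\bar x$ a strict local minimizer.

b) Take $H$ from Theorem 3.6. Then $B_k=F_{H,r_kw^k}$ has a local minimizer. By Lemma 2.4 b), any local minimizer $x^k$ satisfies $\|x^k\|^{2+\alpha}\le cr_k$. □

For the logarithmic barrier with $2\le q\le4$, Theorem 3.3 also tells us which weights to use. For one of the at most six pairs in $D$, the false limit is excluded by giving these two constraints equal weights and all others sufficiently small ones. In part b), the weights may be random or depend on all previous iterates, and their ratios may be unbounded.

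The last statement of part a) assumes that the whole sequence converges, which we do not prove. Even with this assumption, its hypotheses would not suffice for the method of [5]. To see this, minimize $x_1x_2-x_1^2-x_2$ subject to $x_2=0$ and $x_1\ge0$. The origin satisfies Assumption 2.1 with $q=1$ and violates (2.1). If only the equality is penalized, by $\frac\rho2x_2^2$, then $(0,1/\rho)$ is a strict local minimizer of the subproblem and tends to the origin. The constant rank assumption of [5] fails here.

Our last example shows that noncriticality is needed in Theorem 4.2 a), even for a single constraint.

**Example 4.3.** Consider the problem

$$\text{Minimize } x_1(x_2^2-x_1)+x_2^6\sin^2(1/x_2)\quad\text{subject to}\quad x_1\ge0,$$

where the last term is zero for $x_2=0$. The objective is of class $C^2$. At the origin, we have $q=1$ and $\bar H=\operatorname{diag}(-2,0)$. Thus (2.1) fails, and $v=(0,1)$ violates the second part of Assumption 2.1. The only available weight is $w=1$.

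Each point $(0,1/(j\pi))$, $j\geq1$, is a strict local minimizer. For all sufficiently large $k$, the function $B_k$ therefore has a local minimizer within distance $1/j$ of it [4]. Letting $j$ grow slowly with $k$, we obtain iterates of Algorithm 1 that converge to the origin.
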